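# The Integrality Gap of Concave Recharging Bandits Is Between 0.907 and 12/13

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the concave relaxation that Immorlica and Kleinberg introduced for planning in Recharging Bandits. One arm is pulled per step, payouts are known concave non-decreasing functions of the delay, and the objective is the long-run average payout. Their results place the integrality gap between $1-\frac1{2e}\approx0.816$ and $17/18$. We give a simple rounding algorithm that always recovers a $0.907$ fraction of the relaxation, and an example on which no schedule recovers more than $12/13\approx0.923$. For three arms we show that the gap is exactly $12/13$.**

*Two's company, three's a crowd.*

## I. Introduction

A planner with many recurring tasks and one timeline usually works in two stages. First she decides how often each task deserves attention, and then she arranges the tasks in a sequence. The first stage is an easy allocation problem, because it pretends that every task can be evenly spaced. In the second stage the tasks collide, and some of the promised value is lost. This paper asks how much.

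Immorlica and Kleinberg [5] gave a general setting for the question. In their Recharging Bandits model, an arm pays a concave non-decreasing function of the time it has rested. They call the planning problem *Recurrent Scheduling*, and they bound its optimum by a concave program over pull frequencies. Rounding this program is a central step in both their approximation scheme and their learning algorithm.

Let $\alpha^*$ be the *integrality gap* of the program, that is, the worst-case ratio of the optimal schedule's value to the program's value. The interleaved rounding scheme of [5] proves $\alpha^*\ge1-\frac1{2e}$, and Example I.2 of [5] proves $\alpha^*\le17/18$. The following variant of that example lowers the ceiling.

**Example I.1.** *Three arms have payouts $H_1(t)=\min\{t,2\}$, $H_2(t)=\min\{t,3\}$ and $H_3(t)=\min\{t,1\}$. At frequencies $(\frac12,\frac13,\frac16)$ the program has value $13/6$. In an actual schedule, every pull of arm 3 earns one unit and causes one of the other arms to lose a unit. No schedule has value above $2$, so the ratio is at most $12/13$.*

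Most of our work goes into showing that this example is close to the worst one.

*Rounding:* Our main result holds for any number of arms. Together with the example, it gives
$$0.907<\alpha^*\le\tfrac{12}{13}.$$
This shortens the known interval by a factor of about eight. Given the fractional solution and each arm's value in it, the rounding takes $O(n^2)$ arithmetic operations.

The schemes analyzed in [5] keep the frequencies and let the delays fluctuate. We change the frequencies so that the delays need not fluctuate. If all ratios between frequencies are powers of two, then every arm can be spaced as evenly as integer time allows. It remains to find such a vector near the fractional solution.

There are two difficulties. First, an infrequent arm may hold much of the value, and it must not be rounded down. We protect it by mixing the frequencies with the arms' shares of the value before rounding. Second, the rounded frequencies must be rescaled to sum to one, and the scale factor is correlated with every arm's rounding error. We split each error into two halves. One half has a known distribution. The other is the reflection of the first about the mean error, and reflection preserves the mean square.

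*Exact bounds:* With two arms the relaxation is exact [5]. We prove that with three arms the gap is exactly $12/13$. We also show that the guarantee of our power-of-two rounding step cannot be raised above $0.914$, however the rounded vector is chosen. We do not determine $\alpha^*$ for an unrestricted number of arms. We conjecture that it is $12/13$.

The closest earlier work is as follows.

*Recharging payouts:* Recurrent Scheduling has a PTAS [5] and is NP-hard [8]. The PTAS competes with the optimal schedule by enumeration, so it does not bound $\alpha^*$. Immorlica and Kleinberg suggested that the 2-quasi-regular sequences of Kempe, Schulman and Tamuz [7] might improve on $1-\frac1{2e}$. They do, and a short calculation gives $2\sqrt2-2\approx0.828$ (Remark V.2). We know of no better bound that follows from earlier work. Without concavity, Papadigenopoulos, Caramanis and Shakkottai [11] obtain $1-1/e$. Simchi-Levi, Zheng and Zhu [13] treat that setting by rounding periods to odd multiples of powers of two.

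*Powers of two:* Rounding to powers of two with an optimized base goes back to Roundy's work on lot sizing [12], and Teo and Bertsimas [14] gave a randomized version. The idea is also standard in periodic scheduling [1, 4, 9]. Brakerski and Patt-Shamir [2] combine it with the removal of idle time, and Litman and Moran-Schein [10] use bit reversal to obtain smooth schedules. Lemma III.2 is assembled from these ideas, and we do not claim it as new. Our contribution to the rounding is the treatment of values and of rescaling in Proposition III.3. The conflict between periods 2 and 3 in Example I.1 is also the source of the density threshold $5/6$ for pinwheel scheduling, proved by Kawamura [6].

## II. Model

There are $n$ arms. Arm $i$ pays $H_i(t)$ when it is pulled after a delay of $t$ steps. Each $H_i$ is concave and non-decreasing, with $H_i(0)=0$, and we extend it linearly between integers. A schedule pulls at most one arm at each step $1,2,\dots$, and first delays are measured from time 0. Its value is the limit superior of its average payout per step. OPT is the supremum of these values.

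A *frequency vector* is a vector $x$ with positive entries that sum to 1. Put $R_i(x_i)=x_iH_i(1/x_i)$. The concave relaxation of [5] has value
$$\mathrm{REL}=\sup_x\sum_iR_i(x_i).$$
Allowing zero entries or a sum below 1 does not change the supremum. Let $\alpha_n$ be the infimum of $\mathrm{OPT}/\mathrm{REL}$ over $n$-arm instances with $\mathrm{REL}>0$, and let $\alpha^*=\inf_n\alpha_n$.

The increments of $H_i$ are non-negative and non-increasing. Hence there are coefficients $\lambda_k,\lambda_\infty\ge0$, depending on $i$, such that
$$H_i(t)=\lambda_\infty t+\sum_{k\ge1}\lambda_k\min\{t,k\},\qquad R_i(x_i)=\lambda_\infty+\sum_{k\ge1}\lambda_k\min\{1,kx_i\}.\tag{1}$$
In particular, $R_i$ is linear on each interval $[\frac1{k+1},\frac1k]$, and
$$R_i(y_i)\ge\min\{1,y_i/x_i\}\,R_i(x_i).\tag{2}$$

In a periodic schedule, let the *coverage* $f_i(k)$ be the fraction of windows of $k$ consecutive steps that contain a pull of arm $i$. Two window lengths suffice to certify an arm's payout.

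**Lemma II.1.** *Suppose a random periodic schedule satisfies $\mathbb E f_i(k)\ge\alpha\min\{1,kx_i\}$ for $k=\lfloor1/x_i\rfloor$ and $k=\lceil1/x_i\rceil$. Then arm $i$ contributes at least $\alpha R_i(x_i)$ to its expected value.*

*Proof:* The coverage $f_i(k)$ is the sum of $\min\{d,k\}$ over the delays $d$ of arm $i$ in one period, divided by the period length. So $f_i(k)$ is non-decreasing and $f_i(k)/k$ is non-increasing, and the hypothesis extends to every $k$. The arm appears with probability at least $\mathbb Ef_i(\lceil1/x_i\rceil)\ge\alpha$. When it appears, it contributes $\lambda_\infty+\sum_k\lambda_kf_i(k)$. Now compare with (1) term by term. ∎

## III. Dyadic Rounding

We write $r^+=\max\{r,0\}$ and use the constants
$$L=\ln2,\qquad\delta=1-\frac{1+\ln L}{L}=0.08607\ldots,\qquad\sigma=\sqrt{\tfrac32L-1}=0.19930\ldots$$
The number $\delta$ is the maximum of $p-(2^p-1)$. It is attained at $p_0=-\log_2L$, where $2^{p}-1$ takes the value $u_0=1/L-1$.

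**Theorem III.1.** *Let $\bar\alpha=1-\delta/2-\sigma/4=0.9071\ldots$. For every instance and every frequency vector $x$, there is a periodic schedule of value at least $\bar\alpha\sum_iR_i(x_i)$. Consequently $\alpha^*\ge\bar\alpha$.*

Call a frequency vector *dyadic* if the ratio of any two entries is an integer power of two. The entries themselves need not be powers of two. For example, $(\frac47,\frac27,\frac17)$ is dyadic. The relaxation loses nothing at such vectors.

**Lemma III.2.** *If $y$ is dyadic, there is a periodic schedule in which each arm $i$ has frequency $y_i$, and its consecutive pulls are $\lfloor1/y_i\rfloor$ or $\lceil1/y_i\rceil$ steps apart. Arm $i$ contributes exactly $R_i(y_i)$ to its value.*

*Proof:* Sort so that $y_1\ge\dots\ge y_n$. Choose $m\in(\frac12,1]$ such that $my_i=2^{-k_i}$ for integers $k_i\ge0$. Tile $[0,m)$ from left to right with half-open intervals $I_1,\dots,I_n$ of these lengths. The lengths are non-increasing, so $I_i$ is a cell of the partition of $[0,1)$ into $2^{k_i}$ equal parts.

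For an integer $t\ge0$ with binary expansion $\sum_jt_j2^j$, put $\varphi(t)=\sum_jt_j2^{-j-1}$. Label $t$ with arm $i$ if $\varphi(t)\in I_i$. The schedule lists the labels in order and skips unlabeled integers.

The cell of length $2^{-k}$ that contains $\varphi(t)$ corresponds bijectively to $t\bmod2^k$. So arm $i$ labels one residue class modulo $2^{k_i}$, and its frequency among labeled integers is $2^{-k_i}/m=y_i$. Moreover, any $2^{k_i}$ consecutive integers place one value of $\varphi$ in each cell of length $2^{-k_i}$. The number of these values in $[0,m)$ is the floor or the ceiling of $m2^{k_i}=1/y_i$. This proves the claim about delays.

Finally, $H_i$ is linear between the two possible delays, and the mean delay is $1/y_i$. The arm therefore contributes $y_iH_i(1/y_i)$. ∎

By (2), it remains to solve a problem about vectors. Given a probability vector $w$ of value shares, define the loss of $y$ to be
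$$\Lambda(y)=\sum_iw_i\,(1-y_i/x_i)^+.$$

**Proposition III.3.** *For every frequency vector $x$ and probability vector $w$, Algorithm 1 returns a dyadic $y$ with $\Lambda(y)\le\delta/2+\sigma/4$.*

The algorithm and its analysis use three more constants:
$$\eta=\frac\sigma2,\qquad\gamma=\frac{\delta/2+\eta p_0}{u_0+\eta p_0}=0.1932\ldots,\qquad\beta=\eta(1-\gamma)=0.0803\ldots$$

> **Algorithm 1: Dyadic rounding**
>
> 1. Set $c=(1-\gamma)x+\gamma w$.
> 2. For $\theta\in[0,1)$, let $\tilde y_i(\theta)$ be the unique number of the form $2^{\theta+k}$, $k\in\mathbb Z$, in $[Lc_i,2Lc_i)$.
> 3. Set $S(\theta)=\sum_i\tilde y_i(\theta)$ and $y(\theta)=\tilde y(\theta)/S(\theta)$.
> 4. Return the vector $y(\theta)$ of least loss.

As $\theta$ moves around the circle $\mathbb R/\mathbb Z$, all the $\tilde y_i$ grow by a common factor, except that each is halved at one point. Thus there are at most $n$ distinct vectors $y(\theta)$. They can be listed and compared with $O(n^2)$ real arithmetic operations, counting logarithms and floors as operations.

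For the analysis, let $\theta$ be uniform. Then each $V_i=\tilde y_i/c_i$ is distributed as $V=L2^U$, with $U$ uniform on $[0,1)$. Integration gives $\mathbb EV=1$ and $\operatorname{Var}V=\sigma^2$. Since $S=\sum_ic_iV_i$, we also have $\mathbb ES=1$.

The joint distribution of $S$ and $V_i$ depends on the instance. The next lemma identifies a combination of them whose mean square does not.

**Lemma III.4.** *Let $e_i=S-\frac12(1+V_i)+\eta$. Then $\mathbb E\sum_ic_ie_i^2=2\eta^2$.*

*Proof:* Write $e_i=\Delta_i+\eta$, where $\Delta_i=(S-1)-\frac12(V_i-1)$. We have $\sum_ic_i=1$ and $\sum_ic_i(V_i-1)=S-1$. So, for every $\theta$,
$$\sum_ic_i\Delta_i^2=(S-1)^2-(S-1)^2+\tfrac14\sum_ic_i(V_i-1)^2.$$
The expectation of this expression is $\sigma^2/4=\eta^2$. Each $\Delta_i$ has mean zero, so the shift by $\eta$ adds another $\eta^2$. ∎

The rest of the loss involves one arm at a time. In the following lemma, $\omega$ stands for the ratio of an arm's value share to its frequency. The constant $\gamma$ is chosen to make $\omega=1$ the worst case.

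**Lemma III.5.** *For every $\omega\ge0$,*
$$\omega\cdot\mathbb E\Big[\Big(\tfrac12+\beta(\omega-1)-\big(\tfrac12+\gamma(\omega-1)\big)V\Big)^+\Big]\le\frac\delta2.$$

*Proof:* For real $r$ and $s>0$, the function $q\mapsto r-sL2^q$ is decreasing. Therefore
$$\mathbb E(r-sV)^+=\max_{0\le p\le1}\int_0^p(r-sL2^q)\,dq=\max_{0\le p\le1}\big[rp-s(2^p-1)\big].$$
This applies because $\frac12+\gamma(\omega-1)\ge\frac12-\gamma>0$. Define
$$G(p)=\tfrac12(p-2^p+1),\qquad D(p)=\gamma(2^p-1)-\beta p.$$
We must show that $\omega(G+D-\omega D)\le\delta/2$ for $0\le p\le1$. The case $p=0$ is trivial.

Let $\kappa=\beta/\gamma$, which is less than $\frac12$. For $0<p\le1$ we have $G\ge0$. We also have $D>0$, because $2^p-1\ge Lp>\kappa p$. Maximizing over $\omega$ gives
$$\omega(G+D-\omega D)\le h(p):=\frac{(G+D)^2}{4D}=G+\frac{(G-D)^2}{4D}.$$
At $p_0$ we have $G=\delta/2$ and $G'=0$, and the definition of $\gamma$ gives $D=\delta/2$. Hence $h(p_0)=\delta/2$ and $h'(p_0)=0$. It now suffices to show that $\ln h$ is concave on $(0,1]$.

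Let $\rho(p)=(2^p-1)/p=L\int_0^12^{pq}\,dq$. This function is increasing and convex. Up to an additive constant,
$$\ln h=2\ln\Big[\big(\tfrac12-\beta\big)-\big(\tfrac12-\gamma\big)\rho\Big]+\big(\ln p-\ln(\rho-\kappa)\big).$$
The expression in square brackets equals $(G+D)/p$. It is positive and concave, so its logarithm is concave.

The remaining term has second derivative at most $-1/p^2+(\rho'/(\rho-\kappa))^2$. This is non-positive provided that $p\rho'\le\rho-\kappa$. Since $p\rho'=L2^p-\rho$, the condition reads $2\rho-L2^p\ge\kappa$. Jensen's inequality gives $\rho\ge L2^{p/2}$, and so
$$2\rho-L2^p\ge L\,2^{p/2}\big(2-2^{p/2}\big)\ge L(2\sqrt2-2)>\tfrac12>\kappa.$$
∎

*Proof of Proposition III.3:* Put $\omega_i=w_i/x_i$ and $\zeta_i=c_i/x_i=1+\gamma(\omega_i-1)$. Then
$$S\cdot\Lambda(y(\theta))=\sum_iw_i(S-\zeta_iV_i)^+,\qquad S-\zeta_iV_i=e_i+\tfrac12-\eta-\big(\zeta_i-\tfrac12\big)V_i.$$
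The AM–GM inequality gives $w_ie_i\le c_ie_i^2/(4\eta)+\eta w_i^2/c_i$. Consequently
$$w_i(S-\zeta_iV_i)^+\le\frac{c_ie_i^2}{4\eta}+w_i\Big(\tfrac12+\eta\Big(\frac{w_i}{c_i}-1\Big)-\big(\zeta_i-\tfrac12\big)V_i\Big)^+.\tag{3}$$

By Lemma III.4, the first terms on the right of (3) have total expectation $\eta/2=\sigma/4$.

For the second terms, note that
$$\zeta_i\big(1+(1-\gamma)(\omega_i-1)\big)=\omega_i+\gamma(1-\gamma)(\omega_i-1)^2\ge\omega_i.$$
Since $w_i/c_i=\omega_i/\zeta_i$, this gives $\eta(w_i/c_i-1)\le\beta(\omega_i-1)$. Lemma III.5 then bounds the expectation of the second term of (3) by $x_i\delta/2$.

Summing over the arms yields $\mathbb E[S\Lambda]\le\sigma/4+\delta/2$. Because $S>0$ and $\mathbb ES=1$, some $\theta$ has $\Lambda\le\sigma/4+\delta/2$. ∎

*Proof of Theorem III.1:* We may assume $\sum_jR_j(x_j)>0$. Apply Proposition III.3 with $w_i=R_i(x_i)/\sum_jR_j(x_j)$, and schedule the resulting $y$ by Lemma III.2. By (2), the schedule has value
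$$\sum_iR_i(y_i)\ge(1-\Lambda(y))\sum_iR_i(x_i)\ge\bar\alpha\sum_iR_i(x_i).$$
∎

The rounding schemes of [5] see only $x$, whereas Algorithm 1 also sees the value shares. Randomization removes this difference.

**Corollary III.6.** *For every frequency vector $x$ there is a distribution over periodic schedules, depending only on $x$, under which every arm $i$ contributes at least $\bar\alpha R_i(x_i)$ in expectation, for every choice of payouts as in §II.*

*Proof:* For fixed $x$, each $c_i$ lies in $[(1-\gamma)x_i,1]$. So only finitely many dyadic vectors can be returned as $w$ varies. By Proposition III.3 and the minimax theorem, some distribution on these vectors has $\mathbb E(1-y_i/x_i)^+\le1-\bar\alpha$ for all $i$. Apply Lemma III.2 and (2). ∎

## IV. Three Arms

We now analyze Example I.1 and show that no three-arm instance is worse.

**Theorem IV.1.** *We have $\alpha_3=12/13$. In particular, $\alpha^*\le12/13$.*

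The two directions are the next two lemmas.

**Lemma IV.2.** *In Example I.1, $\mathrm{REL}\ge13/6$ and $\mathrm{OPT}\le2$.*

*Proof:* At $x=(\frac12,\frac13,\frac16)$, the three arms have rates $1$, $1$ and $\frac16$.

Fix a schedule and a horizon $T$. Consider the windows of length two (*pairs*) and length three (*triples*) that start in $[1,T]$. A pair is *wasted* if it misses arm 1, and a triple is *wasted* if it misses arm 2.

A pull after delay $d$ is the first pull of its arm in $\min\{d,k\}$ windows of length $k$. So by time $T$, arms 1 and 2 together earn at most $2T$ minus the number of wasted windows. Charge each pull of arm 3 at a time $t\in[2,T]$ to a wasted window as follows.

1. If step $t+1$ does not pull arm 1, charge the pair $\{t,t+1\}$.
2. If step $t+1$ pulls arm 1 and step $t-1$ pulls arm 2, charge the pair $\{t-1,t\}$.
3. Otherwise, charge the triple $\{t-1,t,t+1\}$, which misses arm 2.

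Pairs charged by the first rule begin with arm 3, and pairs charged by the second begin with arm 2. So no window is charged twice, and the total payout is at most $2T+1$. ∎

**Lemma IV.3.** *Every three-arm instance has $\mathrm{OPT}\ge\frac{12}{13}\mathrm{REL}$.*

*Proof:* Take any frequency vector. Suppose two of its entries are not reciprocals of integers. Moving mass between them changes the objective linearly until one of them becomes a reciprocal, and we can move in a direction that does not decrease the objective. It therefore suffices to treat arms $A,B,C$ with frequencies
$$\Big(\frac1a,\ \frac1b,\ z\Big),\qquad z=1-\frac1a-\frac1b>0,$$
for integers $2\le a\le b$.

If $(a,b)$ is $(2,4)$, $(3,3)$ or $(4,4)$, the vector is dyadic and Lemma III.2 applies. The cases $(2,3)$ and $(3,6)$ are permutations of $(2,6)$. In each remaining case we give a random periodic schedule that satisfies Lemma II.1 for all three arms with $\alpha=12/13$.

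*Case 1: $a\ge4$ and $(a,b)\ne(4,4),(4,5)$.* Here $z>\frac12$ and $ab-a-b\ge14$. We use the interleaved rounding of [5]. Place arm $i$ at the real times $(r_i+\ell)/x_i$, $\ell\in\mathbb Z$, with independent uniform $r_i\in[0,1)$, and read off the arms in order. The result is periodic because $x$ is rational.

Between two given consecutive pulls of $i$, each other arm $j$ appears $\lfloor x_j/x_i\rfloor$ or $\lceil x_j/x_i\rceil$ times, with mean $x_j/x_i$. These two counts are independent. The resulting delay $d_i$ has mean $1/x_i$, and $\mathbb Ef_i(k)=x_i\,\mathbb E\min\{d_i,k\}$.

The delay $d_A$ is an integer constant plus two independent Bernoulli variables, and its mean $a$ is an integer. So either $d_A=a$ always, or the Bernoulli means are $q$ and $1-q$ for some $q$. In both cases $d_A\le a+1$ and $\Pr[d_A=a+1]\le\frac14$. Thus $\mathbb Ef_A(a)\ge1-\frac1{4a}\ge\frac{15}{16}$. The same argument applies to $B$.

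For arm $C$ we have $f_C(1)=z$ and $d_C\le3$. Therefore
$$\mathbb Ef_C(2)=1-z\Pr[d_C=3]=1-\frac1{abz}=1-\frac1{ab-a-b}\ge\frac{13}{14}.$$

*Case 2: $(a,b)=(4,5)$.* Repeat $ACBC$ with probability $\frac34$, and $ACBCC$ otherwise. Then $\mathbb Ef_A(4)=\frac{19}{20}$, $f_B(5)=f_C(2)=1$, and $\mathbb Ef_C(1)=\frac{21}{40}=\frac{21}{22}z$.

*Case 3: $a\in\{2,3\}$.* Write $(P,Q)=(A,C)$ if $a=2$, and $(P,Q)=(C,A)$ if $a=3$. We use three schedules. In each, $B$ takes the multiples of $b$, and a pull of $B$ is postponed by one step if its step is reserved for another arm.

- **Schedule $X$** (for $b\ge4$). Odd steps are reserved for $P$, and $Q$ fills the steps left by $B$. The delays of $Q$ are 2, except for one delay of 4 per pull of $B$. Hence
$$f_P(1)=\tfrac12,\quad f_P(2)=1,\quad f_Q(2)=1-\tfrac2b,\quad f_Q(3)=1-\tfrac1b,\quad f_Q(4)=1.$$
Also, $f_B(b)$ is $1$ for even $b$ and $1-\frac1{2b}$ for odd $b$.

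- **Schedule $Y$** (for $b\ge4$). No step is reserved, and $P$ and $Q$ alternate in the steps left by $B$. Hence
$$f_P(2)=f_Q(2)=1-\tfrac1b,\quad f_P(3)=f_Q(3)=f_B(b)=1.$$

- **Schedule $Z$** (for $b\ge7$). Steps congruent to 1 modulo 3 are reserved for $Q$, and $P$ fills the steps left by $B$. Each pull of $B$ is adjacent to exactly one pull of $Q$, and at most a third of the pulls of $B$ are postponed. Hence
$$f_P(1)=\tfrac23-\tfrac1b,\quad f_P(2)=1-\tfrac1b,\quad f_Q(3)=1,\quad f_B(b)\ge1-\tfrac1{3b}.$$

The table gives a mixture for each remaining pair $(a,b)$. For each arm it lists a lower bound on $\mathbb Ef_i(k)/\min\{1,kx_i\}$ at the values of $k$ required by Lemma II.1. Each entry follows by substituting the coverages above. The symbol $W$ denotes the schedule that alternates $P$ and $Q$ and never pulls $B$.

| $a$ | $b$ | Mixture | Arm $P$ | Arm $Q$ | Arm $B$ ($k=b$) |
|---|---|---|---|---|---|
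| 2 | 5 | $\frac23X+\frac13Y$ | $14/15$ ($k=2$) | $26/27$ ($k=3,4$) | $14/15$ |
| 2 | 6 | $\frac6{13}X+\frac6{13}Y+\frac1{13}W$ | $12/13$ ($k=2$) | $12/13$ ($k=3$) | $12/13$ |
| 2 | $\ge7$ | $\frac12X+\frac12Y$ | $13/14$ ($k=2$) | $13/14$ ($k=2,3$) | $27/28$ |
| 3 | 4 | $\frac14X+\frac34Y$ | $39/40$ ($k=2,3$) | $15/16$ ($k=3$) | $1$ |
| 3 | 5 | $\frac13X+\frac23Y$ | $13/14$ ($k=2,3$) | $14/15$ ($k=3$) | $29/30$ |
| 3 | 7 to 12 | $\frac12X+\frac12Z$ | $13/14$ ($k=1,2$) | $13/14$ ($k=3$) | $13/14$ |
| 3 | $\ge13$ | $Z$ | $12/13$ ($k=1,2$) | $1$ ($k=3$) | $38/39$ |

Every entry is at least $12/13$. In all cases, then, the expected value of the random schedule is at least $\frac{12}{13}\sum_iR_i(x_i)$, and so is OPT. ∎

## V. Limits of Dyadic Rounding

One might hope to reach $12/13$ for all $n$ by sharpening Proposition III.3. We show that this is impossible. The bound $0.0928\ldots$ in that proposition cannot be lowered below $\delta=0.0860\ldots$, which exceeds $1/13$.

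The obstruction already appears when $w=x$, that is, when all arms earn the same amount per pull in the fractional solution. In that case we can find the exact constant. The same number appears in Gallager's bound on the redundancy of Huffman codes [3].

**Theorem V.1.** *Over frequency vectors $x$ of all dimensions,*
$$\sup_x\ \inf_{y\text{ dyadic}}\ \sum_i(x_i-y_i)^+=\delta.$$

*Proof:* For the upper bound, let $y$ maximize $\sum_ix_i\ln y_i$ among dyadic vectors. A maximizer exists because only finitely many dyadic vectors have objective above any given level.

Let $J=\{i:y_i<x_i\}$, $p=\sum_{i\in J}x_i$ and $u=\sum_{i\in J}y_i$. Doubling the entries in $J$ and rescaling gives another dyadic vector. This changes the objective by $pL-\ln(1+u)$, which cannot be positive. Thus $u\ge2^p-1$, and
$$\sum_i(x_i-y_i)^+=p-u\le p-(2^p-1)\le\delta.$$

For the lower bound, index the arms by $j=N,\dots,2N-1$ and let $x_j$ be proportional to $1/j$. The entries of a dyadic vector $y$ lie in $s2^{\mathbb Z}$ for some $s>0$. Write $x_j=t_jg_j$ with $g_j\in s2^{\mathbb Z}$ and $1\le t_j<2$. Then either $y_j\le g_j$ or $y_j\ge2g_j$. Since $x$ and $y$ have the same sum,
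$$\sum_j(x_j-y_j)^+=\sum_j\big[(x_j-y_j)^++u_0(y_j-x_j)\big]\ge\sum_jx_j\,\psi(t_j),$$
where
$$\psi(t)=\min\big\{(1-u_0)(1-1/t),\ u_0(2/t-1)\big\}.$$

We have $\psi(1)=\psi(2)=0$, so $\psi$ is a Lipschitz function of $\log_2t$ modulo 1. The weight $x_j$ is $(1+O(1/N))\log_2\frac{j+1}j$. The last sum is therefore a Riemann sum, and as $N\to\infty$ it converges, uniformly in $s$, to $\int_1^2\psi(t)\frac{dt}{Lt}$.

The two branches of $\psi$ cross at $t=1/L$, and
$$\int_1^{1/L}\Big(1-\frac1t\Big)\frac{dt}{Lt}=\int_{1/L}^2\Big(\frac2t-1\Big)\frac{dt}{Lt}=\delta.$$
So the limit is $(1-u_0)\delta+u_0\delta=\delta$. ∎

For comparison, we record the guarantee obtained from the route suggested in [5].

**Remark V.2.** Theorem 4.1 of [7] gives a shift-invariant random schedule in which arm $i$ has expected frequency $x_i$ and all its delays lie in a fixed interval $[g,2g]$. The delay $d$ at a typical pull has mean $\mu=1/x_i=rg$ for some $r\in[1,2]$. Concavity and monotonicity give $H_i(d)\ge H_i(\mu)\min\{1,d/\mu\}$. Bounding the last factor from below by its chord on $[g,2g]$ yields
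$$x_i\,\mathbb EH_i(d)\ge\Big(r+\frac2r-2\Big)R_i(x_i)\ge(2\sqrt2-2)\,R_i(x_i).$$

Whether $\alpha^*=12/13$ remains open. By Theorem IV.1, a worse example would need at least four arms. By Theorem V.1, a proof by the approach of §III would need a larger family of frequency vectors than the dyadic ones.
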